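\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cl}[1]{\lceil #1\rceil}

\begin{document}

\title{Half of Every Input Is What You Need:\\ Sharp Thresholds for Catastrophic Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Catastrophic forgetting has been claimed to be unavoidable for any method that learns by tuning weights. Without further hypotheses the claim is false, and the known memory bounds for continual learning count bits, so they do not restrict real weights. This paper determines when the claim holds for methods whose training is continuous in the data, with any architecture, any loss and unlimited precision. Consider $n$ examples with $d$-dimensional inputs and two labels. For disjoint tasks, the best method that carries $p\le nd$ weights into a new task, and learns it, loses exactly $n-\fl{p/d}$ old examples in the worst case. Learning one example at a time without forgetting takes exactly $(n-1)d$ weights, even for linearly separable data. For well-separated inputs the threshold halves: $d\fl{n/2}$ weights are necessary even with unlimited replay, and $n(\cl{d/2}+2)$ suffice with none. With $o(nd)$ weights, the worst-case accuracy on the examples already seen is asymptotically no better than chance.
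\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} learning agent should be able to acquire a new skill and keep its old ones. Neural networks often fail to do so, an effect known as \emph{catastrophic forgetting}~\cite{mc89}. Since the effect survives so many remedies, it is natural to look for a theorem behind it.

Ibias~\cite[Theorem~3]{ibias25} proposed one: an optimisation method that produces a weighted mapping, when trained on a second task with different inputs, changes its outputs on the first task. That statement does not depend on the number of weights, and it does not say how much is lost. It also has counterexamples (see Example~\ref{ex:counter}). The question is then which version of it is true, and where exactly it stops being true.

This paper answers that question using a property of ordinary gradient training: the final weights depend continuously on the data. It first keeps the hypothesis of~\cite{ibias25} that the tasks are disjoint. It proves that every old example that is guaranteed to survive costs $d$ weights, where $d$ is the input dimension. Thus, no method improves on storing the inputs.

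Additionally, this paper considers inputs that stay well apart from one another. Here, a method with $p$ weights errs on at least $\fl{n/2}-p/(d-1)$ examples of some training set of size $n$, even if it may replay all its data. Hence, it cannot guarantee to retain more than about $2p/d$ examples.

Finally, this paper shows that the factor $2$ is real. It builds a continuous method that sees each example once, keeps only $\cl{d/2}+2$ numbers about it, and never forgets. Therefore, the threshold for forgetting on separated data is $(\frac12+o(1))nd$ weights as $n$ and $d$ grow.

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:opt} defines the methods under study. Section~\ref{sec:forg} states the main theorem and proves its lower bounds. Section~\ref{sec:alt} builds the methods that match them. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:conc} concludes.

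\section{Related Work}\label{sec:rel}
One line of theory measures the forgetting of a specific algorithm, such as gradient descent for linear regression~\cite{evron22}. Closer to this paper are the bounds that hold for all algorithms. Chen, Papadimitriou and Peng~\cite{cpp22} constructed hypothesis classes for which the number of bits of memory must grow linearly with the number of tasks. Knoblauch, Husain and Diethe~\cite{khd20} argued that optimal continual learning needs perfect memory. Knoblauch and Diethe~\cite{kd26} later corrected that work and proved lower bounds on the number of states. They note that such counting is vacuous for real parameters, and that one must then limit the precision or impose a condition such as continuity. This paper takes the second route. Like those works, it looks for two histories that lead to the same state.

A second line studies how many weights can represent a finite data set. For the usual activation functions, order $n$ weights are needed to fit all sets of $n$ points in general position~\cite{sontag97}. For separated points, $\widetilde O(d+\sqrt n)$ weights suffice~\cite{vys22}. Bubeck and Sellke~\cite{bs21} showed that about $nd$ weights of polynomial size are needed to fit noisy random data with a function of bounded Lipschitz constant. The bounds for separated data given here assume nothing about the fitted function.

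The third line is topological. The use of the Borsuk--Ulam theorem against continuously chosen parameters comes from DeVore, Howard and Micchelli~\cite{dhm89}. Yarotsky~\cite{yar24} applied it to gradient flow by varying the target. With $n$ fixed inputs and real targets, this gives a bound of order $n$. Here the labels are fixed and the inputs move, which gives order $nd$. Moving separate pairs of points is an idea of Boltyanskii, Ryshkov and Shashkin~\cite{brs60}. They showed that a \emph{linear} space of continuous functions on $\R^d$ that interpolates at any $2m$ points has dimension at least $(d+1)m$. Theorem~\ref{thm:sep} is a nonlinear counterpart that needs only two labels and also counts the errors. Finally, He and Yu~\cite{hy26} bound the dimension of a continuous state that reproduces softmax attention exactly, by showing that its encoder is injective on an open family of contexts. For separated data no such injectivity holds, as Theorem~\ref{thm:half} shows.

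To our knowledge, no earlier result gives the number of real weights at which forgetting becomes unavoidable for general continuous methods.

\section{Optimisation Methods}\label{sec:opt}
Let us first see why some hypothesis has to be added to the statement in~\cite{ibias25}.

\begin{example}\label{ex:counter}
Take $M_w(x)=w_1(1-x)+w_2x$, the squared loss, and gradient descent with step $1/2$ from $w=(0,0)$. Training on input $0$ with target $1$ gives $w=(1,0)$. Training next on input $1$ with target $2$ gives $w=(1,2)$. Both tasks are solved, and the output at $0$ has not changed.
\end{example}

The faulty step in~\cite{ibias25} is the inference that different weights give different outputs on every input. Nothing below relies on that paper's proofs.

Throughout, the input set is $I=[0,1]^d$ and $|\cdot|$ is the maximum norm. The output set $O$ is finite and contains two labels $+$ and $-$. We write $B^k=[-1,1]^k$, and $e_1$ for the first coordinate vector.

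\begin{definition}
A \emph{training set} (or task) of size $n$ is a sequence $L=((x_i,y_i))_{i\le n}\in(I\times O)^n$ with distinct inputs. It is \emph{$\delta$-separated} if $|x_i-x_j|\ge\delta$ for $i\ne j$. It is \emph{linearly separable} if its labels are the strict signs of an affine function at its inputs. Two training sets are \emph{disjoint} if they share no input, and then $LL'$ is their concatenation.
\end{definition}

\begin{definition}
A \emph{weighted mapping} with $p$ weights is any function $(w,x)\mapsto M_w(x)$ from $\R^p\times I$ to $O\cup\{?\}$. We say that $M_w$ \emph{errs} on $(x,y)$ if $M_w(x)\ne y$, and that it \emph{fits} $L$ if it errs on no example of $L$. The mapping is \emph{stable} if $\{(w,x):M_w(x)=y\}$ is open for every $y\in O$.
\end{definition}

Any model that computes continuous scores, outputs the label with the highest score, and answers $?$ on ties is stable. This includes ReLU networks and Transformers. Now, let us define how the weights are produced.

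\begin{definition}\label{def:method}
A \emph{method} is a weighted mapping together with a training procedure of one of the following kinds.
\begin{itemize}
\item \emph{Joint}: a continuous map $T:(I\times O)^n\to\R^p$.
\item \emph{Two-task}: continuous maps $T:(I\times O)^n\to\R^p$ and $V:\R^p\times(I\times O)^{n'}\to\R^{p'}$. After disjoint tasks $L$ and $L'$, the final weights are $V(T(L),L')$. We say that the method \emph{carries} $p$ weights. The number $p'$ is unrestricted.
\item \emph{Sequential}: a vector $w_0\in\R^p$ and a continuous map $U:\R^p\times I\times O\to\R^p$, with $w_t=U(w_{t-1},x_t,y_t)$. The method \emph{never forgets} on $L$ if $M_{w_t}$ fits the first $t$ examples of $L$ for every $t$.
\end{itemize}
\end{definition}

Finitely many steps of gradient descent, SGD or Adam on a continuously differentiable loss are continuous in the data once the random seed is fixed. Whatever passes from one task to the next, such as penalty coefficients or a rehearsal buffer, counts among the carried weights. In a joint method only the weights of the final model count, so it may replay its data without limit. A sequential method is a special case of both other kinds, and this remains true if $U$ depends on $t$.

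All our lower bounds use the Borsuk--Ulam theorem~\cite{mat03}: if $N\ge p$, every continuous map from the sphere $S^N$ to $\R^p$ takes equal values at some pair of antipodal points. We need a version in which the two points are far apart in almost every block of coordinates.

\begin{lemma}\label{lem:bu}
Let $F:(B^k)^m\to\R^p$ be continuous, with $k\ge1$ and $\ell=\fl{p/k}<m$. Then there is $v=(v_1,\dots,v_m)$ such that $F(v)=F(-v)$ and $|v_i|=1$ for at least $m-\ell$ indices $i$.
\end{lemma}
\begin{proof}
For $a=(a_0,\dots,a_\ell)$ in the unit sphere of $(\R^k)^{\ell+1}$, let $P_a(z)=\sum_s a_sz^s$. This nonzero polynomial vanishes at no more than $\ell$ of the points $1,\dots,m$. Thus, the $(\ell+1)$-th smallest of $|P_a(1)|,\dots,|P_a(m)|$, which we call $\mu(a)$, is positive. It is also continuous and even in $a$. Define
$$v_i(a)=\frac{P_a(i)}{\max\{\mu(a),|P_a(i)|\}}\in B^k .$$
The map $a\mapsto v(a)$ is continuous and odd, and at least $m-\ell$ of its blocks have norm $1$. The sphere has dimension $k(\ell+1)-1\ge p$, so the Borsuk--Ulam theorem applies to $a\mapsto F(v(a))$.
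\end{proof}

\section{Catastrophic Forgetting}\label{sec:forg}
Let $q=\big\lceil\cl{n/2}^{1/d}\big\rceil$ and $\delta_0=1/(7q)$. This is the separation of our hard training sets. It is optimal up to a constant, because $\delta_0\ge n^{-1/d}/14$, while any $n\ge2$ points of $I$ include two within distance $2n^{-1/d}$. Moreover, $\delta_0\ge1/14$ whenever $n\le2^{d+1}$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $O=\{+,-\}$, $n\ge3$, $p\ge1$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item Consider the two-task methods for tasks of size $n$ that carry $p$ weights, have a stable mapping, and always fit the second task. Their smallest worst-case number of final errors on the first task is exactly
$$\max\{0,\ n-\fl{p/d}\}.$$
\item The fewest weights with which a sequential method with a stable mapping never forgets on any training set of size $n$ is exactly $(n-1)d$. For $d\ge2$, the number is the same if only linearly separable sets are considered.
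\item The fewest weights with which a joint method fits every $\delta$-separated set of size $n$ is exactly $d\fl{n/2}$. The fewest weights $p^*$ with which a sequential method never forgets on these sets satisfies
$$d\fl{n/2}\le p^*\le n(\cl{d/2}+2).$$
\item For $d\ge2$, the smallest worst-case number $E$ of errors of a joint method with $p$ weights on these sets satisfies
$$\Big\lfloor\frac n2\Big\rfloor-\Big\lfloor\frac p{d-1}\Big\rfloor\le E\le\max\Big\{0,\Big\lfloor\frac n2\Big\rfloor-\Big\lfloor\frac pd\Big\rfloor\Big\}.$$
\end{enumerate}
\end{theorem}

This section proves the lower bounds, which hold for any $O$. The proof is completed at the end of Section~\ref{sec:alt}.

\subsection{Disjoint Tasks}
Let us start with the setting of~\cite{ibias25}, where the tasks are only assumed to be disjoint.

\begin{theorem}\label{thm:disj}
Consider a two-task method for sizes $n$ and $n'$ that carries $p$ weights, has a stable mapping, and always fits the second task. Then there are disjoint tasks $L$ and $L'$ after which it errs on at least $\min\{n',n-\fl{p/d}\}$ examples of $L$.
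\end{theorem}
\begin{proof}
We may assume $p<nd$. Choose $n$ small disjoint cubes $C_i=c_i+\rho B^d$ in the interior of $I$. For $v\in(B^d)^n$, let $L(v)$ consist of the examples $(c_i+\rho v_i,+)$. By Lemma~\ref{lem:bu}, there are $v$ and a set $J$ of $\min\{n',n-\fl{p/d}\}$ indices such that
$$T(L(v))=T(L(-v))=:w,\qquad |v_i|=1\ \text{ for } i\in J.$$

Let $L'_0$ consist of the inputs $b_i=c_i-\rho v_i$ for $i\in J$, completed to size $n'$ with interior points of $I$ outside the cubes. Give all of them the label $-$. Since $v_i\ne0$ for $i\in J$, the task $L'_0$ is disjoint from $L(v)$. The method fits $L'_0$ after $L(v)$, so
$$M_{V(w,L'_0)}(b_i)=-\qquad(i\in J).$$

Now, let $L'_\varepsilon$ be $L'_0$ with all inputs translated by $\varepsilon e_1$. For every small $\varepsilon>0$, this is a task disjoint from $L(-v)$. By the continuity of $V$ and the stability of $M$, we still have $M_{V(w,L'_\varepsilon)}(b_i)=-$ for $i\in J$. However, each $(b_i,+)$ belongs to $L(-v)$. Thus, $L=L(-v)$ and $L'=L'_\varepsilon$ are the required tasks.
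\end{proof}

If the method had fitted $L$ before seeing $L'$, then each of these errors is forgetting in the sense of~\cite{ibias25}. One could suspect that the two tasks are simply too complex for a small model. The next result shows that the threshold is the same when one threshold unit, with $d+1$ weights, solves both.

\begin{theorem}\label{thm:lin}
Let $d\ge2$. Suppose that a two-task method for sizes $n$ and $1$ has a stable mapping and fits $LL'$ whenever $LL'$ is linearly separable. Then it carries at least $nd$ weights.
\end{theorem}
\begin{proof}
Use the previous notation, and place the distinct centres $c_i$ on a Euclidean sphere with centre $z$. Then $f_i=c_i-z$ satisfies $f_i\cdot c_i>f_i\cdot c_j$ for $j\ne i$. Take $\rho$ so small that $f_i\cdot x>f_i\cdot x'$ for all $x\in C_i$, $x'\in C_j$ and $j\ne i$.

Assume $p<nd$. Lemma~\ref{lem:bu} gives $v$ and $i$ with $T(L(v))=T(L(-v))=w$ and $|v_i|=1$. Let $a=c_i+\rho v_i$ and $b=c_i-\rho v_i$. Perturb $f_i$ to a vector $f$ that satisfies the same strict inequalities and has $f\cdot a\ne f\cdot b$. Replacing $v$ by $-v$ if necessary, we may assume $f\cdot b>f\cdot a$.

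Then $f$ is larger at $b$ than at every input of $L(v)$, so $L(v)$ followed by $(b,-)$ is linearly separable. Hence, $M_{V(w,(b,-))}(b)=-$. Likewise, $L(-v)$ followed by $(b+\varepsilon f,-)$ is linearly separable for small $\varepsilon>0$. By continuity and stability, the final mapping for this second pair of tasks still gives $-$ at $b$. This is a contradiction, because $(b,+)$ belongs to $L(-v)$.
\end{proof}

\subsection{Separated Tasks}
The previous proofs place new inputs very close to old ones. Now, let us forbid this. We also drop stability and allow unlimited replay.

\begin{theorem}\label{thm:sep}
Consider any joint method with $p$ weights, and let $m=\fl{n/2}$.
\begin{enumerate}
\item[(a)] If $d\ge2$, it errs on at least $m-\fl{p/(d-1)}$ examples of some $\delta_0$-separated set of size $n$.
\item[(b)] It errs on at least $\frac12(m-\fl{p/d})$ examples of some $\delta_0$-separated set of size $n$.
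\end{enumerate}
\end{theorem}
\begin{proof}
Divide $I$ into $q^d\ge\cl{n/2}$ equal cubes, with centres $c_1,c_2,\dots$ Suppose we have continuous maps $a^+,a^-:B^k\to[-3,3]^d$ with $|a^+(u)-a^-(u)|\ge1$ for all $u$. For $v\in(B^k)^m$, let $L(v)$ consist of the examples
$$(c_i+\delta_0a^+(v_i),+),\quad(c_i+\delta_0a^-(v_i),-)\qquad(i\le m),$$
followed by $(c_{m+1},+)$ if $n$ is odd. Distinct centres are at least $7\delta_0$ apart, and each input is within $3\delta_0$ of its centre. Thus, $L(v)$ is $\delta_0$-separated and its inputs lie in $I$.

We may assume $\fl{p/k}<m$. Lemma~\ref{lem:bu} gives $v$ such that $L(v)$ and $L(-v)$ lead to the same weights and $|v_i|=1$ for at least $m-\fl{p/k}$ indices. Call an input a \emph{conflict} if it occurs in both sets with opposite labels. Each conflict causes an error on at least one of the two sets. Hence, on one of them, the number of errors is at least half the number of conflicts. It remains to choose $a^+$ and $a^-$.

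For (a), take $k=d-1$ and
$$a^+(u)=(u,1-|u|),\qquad a^-(u)=-a^+(u).$$
Their distance is $2\max\{|u|,1-|u|\}\ge1$. If $|u|=1$, then $a^+(u)=a^-(-u)$ and $a^-(u)=a^+(-u)$. So every index with $|v_i|=1$ gives two conflicts.

For (b), take $k=d$ and write $u=(u',s)\in B^{d-1}\times[-1,1]$, with $|u'|=0$ if $d=1$. Define
\begin{gather*}
r(u)=(u',\max\{s,1-|u'|\}),\\
a^+(u)=u,\qquad a^-(u)=u-2r(u).
\end{gather*}
Since $\frac12\le|r(u)|\le1$, these maps satisfy our requirements. If $|u|=1$ and $s\ge0$, then $|u'|=1$ or $s=1$, and in both cases $r(u)=u$. Thus, $a^-(u)=-u=a^+(-u)$. If $|u|=1$ and $s<0$, the same holds with $u$ and $-u$ exchanged. So every index with $|v_i|=1$ gives a conflict.
\end{proof}

Suppose that the examples are divided into tasks in any way, and that the method fits each task when it is presented. Then every error counted by Theorem~\ref{thm:sep} is an example that was learned and later lost. If $p=o(nd)$ and $d\ge2$, at least a fraction $\frac12-o(1)$ of the examples is lost.

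Subgradient steps and losses with several minimisers need not be continuous. The bound extends to them if ties may be broken adversarially.

\begin{corollary}\label{cor:set}
Suppose that training consists of a fixed number $R$ of steps $w_r\in\Phi_r(w_{r-1},L)\subseteq\R^{p_r}$ from a fixed $w_0$, with $p_R=p$. Suppose that each $\Phi_r$ is locally bounded, has a closed graph, and has nonempty convex values. Then each bound of Theorem~\ref{thm:sep} holds for some run of this procedure.
\end{corollary}
\begin{proof}
Each $\Phi_r$ is upper semicontinuous. Cellina's theorem~\cite[Section~1.12]{ac84} states that such a convex-valued map admits, for every $\varepsilon>0$, a continuous function whose graph lies within $\varepsilon$ of its graph. Composing these functions gives a continuous $T^\varepsilon$. The previous proof then gives $v^\varepsilon$ with $T^\varepsilon(L(v^\varepsilon))=T^\varepsilon(L(-v^\varepsilon))$ and at least $m-\fl{p/k}$ blocks of norm $1$.

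By local boundedness and induction on $r$, the iterates of both runs are bounded uniformly in $\varepsilon\le1$. Pass to a sequence $\varepsilon\to0$ along which $v^\varepsilon$ and all iterates converge. The limit $v$ still has at least $m-\fl{p/k}$ blocks of norm $1$. Since the graphs are closed, the limits are exact runs on $L(v)$ and $L(-v)$ with the same final weights. Conflicts are now counted as before.
\end{proof}

This covers the exact minimisation of a continuous loss, convex in $w$, over a compact convex set. It also covers gradient steps for ReLU networks, taking the convex hull of the gradients obtained when each unit at its kink has any slope in $[0,1]$.

\section{Exploring Optimal Alternatives}\label{sec:alt}
This section builds methods that match the lower bounds. They keep a continuous \emph{record} $R\in\R^p$ of the inputs, padded with zeros, together with the string of labels seen so far.

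The labels need no extra weight. Assign a distinct integer $\kappa$ to each label string of length at most $n$. If all records satisfy $|R|\le A$, use the \emph{tagged record}
$$w=R+(2A+1)\kappa e_1 .$$
The open slabs in which the first coordinate is within $A+\frac12$ of $(2A+1)\kappa$ are disjoint. On each of them, the label string is constant and $R$ is a continuous function of $w$.

\begin{lemma}\label{lem:ext}
For $t\le n$, let $\mathcal L_t$ be either always $(I\times O)^t$ or always the set of $\delta$-separated training sets of size $t$, where $\delta>0$. Let $R_t:\mathcal L_t\to\R^p$ be continuous. Suppose that $R_t$ is determined by $x_t$, the labels $y_1,\dots,y_t$ and the record $R_{t-1}$ of the first $t-1$ examples. Then some sequential method has the tagged records as its weights.
\end{lemma}
\begin{proof}
The disjoint union of $\mathcal L_1,\dots,\mathcal L_n$ is compact, so the records are bounded. The map $L\mapsto(w_{t-1},x_t,y_t)$ is continuous on this union. Hence, it is a quotient map onto a compact set $Z\subseteq\R^p\times I\times O$. The vector $w_t$ is continuous in $L$ and constant on the fibres of this map, so it defines a continuous function on $Z$. Tietze's theorem extends that function to the required $U$.
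\end{proof}

\subsection{Storing Whole Inputs}
In this subsection $O=\{+,-\}$. The \emph{minority} label of a training set is the less frequent one, or $-$ in case of a tie. The distance to an empty set is $\infty$.

\begin{proposition}\label{prop:store}
For $p\ge1$ and $n\ge3$, there are methods with stable mappings of the following kinds.
\begin{enumerate}
\item[(a)] A two-task method that carries $p$ weights, fits the second task, and errs on at most $\max\{0,n-\fl{p/d}\}$ examples of the first.
\item[(b)] A sequential method with $(n-1)d$ weights that never forgets on any training set of size $n$.
\item[(c)] A joint method with $p$ weights that errs on at most $\max\{0,\fl{n/2}-\fl{p/d}\}$ examples of any $\delta$-separated set of size $n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each rule below is given by strict inequalities between continuous functions on the slabs, and answers $?$ everywhere else. Thus, it is stable.

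For (a), record the first $\min\{n,\fl{p/d}\}$ inputs. Let $V$ append the second task to the weights, with its labels written as $\pm1$ and read by their sign. Output the label whose stored inputs are strictly nearest to $x$. This fits every stored example.

For (b), record all inputs while $t<n$, and use the same rule. At $t=n$, record only the inputs with the minority label, together with the least distance $\sigma$ between inputs with opposite labels ($\sigma=1$ if there are none). This takes $d\fl{n/2}+1\le(n-1)d$ numbers, and Lemma~\ref{lem:ext} applies. Output the minority label if the distance from $x$ to the recorded inputs is less than $\sigma/2$, and the other label if it is greater. On a training set $\sigma>0$, so every example is fitted.

For (c), record the first $\fl{p/d}$ inputs with the minority label, or all of them if there are fewer. Use the last rule with $\delta$ in place of $\sigma$. Only the unrecorded minority examples are misclassified.
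\end{proof}

\subsection{Storing Half of Each Input}
The method in part (c) needs all the data at once, since it must know which label is the minority. It also relies on having two labels. Now, let us remove both restrictions.

The idea is to keep about half the coordinates of each input, in a different direction at each step. A record then confines its input to an affine subspace, and two such subspaces meet in at most one point. Two more numbers ensure that the candidate sets of an old and a new input can meet only at the new input itself. These numbers are computed with the inverse-distance weights of Shepard~\cite{shep68}.

\begin{theorem}\label{thm:half}
For every finite $O$, every $n$ and every $\delta>0$, there is a sequential method with $n(\cl{d/2}+2)$ weights and a stable mapping that never forgets on any $\delta$-separated training set of size $n$.
\end{theorem}
\begin{proof}
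Let $k=\cl{d/2}$ and write $x=(a,b)\in\R^k\times\R^k$, appending a zero if $d$ is odd. Put $\pi_t(x)=a+tb$. For $i\ne t$, the pair $(\pi_i(x),\pi_t(x))$ determines $x$.

\emph{Records.} We define vectors $r_t\in\R^{k+2}$ and functions $g_t:I\to[0,\infty)$ recursively, starting from $g_0=1$. Given $g_0,\dots,g_{t-1}$, let
$$G_{t,i}(x)=\prod_{0\le j<t,\ j\ne i}g_j(x),\qquad G_t(x)=\sum_{i=0}^{t-1}G_{t,i}(x).$$
Call $x$ \emph{$t$-regular} if $G_t(x)>0$. This happens exactly when at most one of $g_0(x),\dots,g_{t-1}(x)$ vanishes. For such $x$, define
$$\varphi_t(x)=\sum_{i=0}^{t-1}\frac{G_{t,i}(x)}{G_t(x)}\,(i,i^2),$$
and for all other $x$ define $\varphi_t(x)=(0,-1)$. Finally, let
\begin{gather*}
h_t(x)=(\pi_t(x),\varphi_t(x)),\qquad r_t=h_t(x_t),\\
g_t(x)=|h_t(x)-r_t|,\qquad F_t=\{x\in I:g_t(x)=0\}.
\end{gather*}
Clearly $x_t\in F_t$. The set $F_t$ depends only on $r_1,\dots,r_t$, and $r_t$ depends only on $r_1,\dots,r_{t-1}$ and $x_t$.

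\emph{The value of $\varphi_t$ identifies the old set.} Let us show that, for $t$-regular $x$ and $1\le i<t$,
\begin{equation}\label{eq:name}
\varphi_t(x)=(i,i^2)\iff x\in F_i .
\end{equation}
If $x\in F_i$, then $G_{t,j}(x)=0$ for all $j\ne i$, which gives the value $(i,i^2)$. Conversely, this value implies $\sum_jG_{t,j}(x)(j-i)^2=0$, and so $G_{t,0}(x)=0$. Thus, $x\in F_j$ for some $1\le j<t$, and the first direction forces $j=i$.

\emph{The sets meet only at the newer input.} We prove by induction on $t$ that
\begin{equation}\label{eq:meet}
F_i\cap F_t\subseteq\{x_t\}\qquad(1\le i<t).
\end{equation}
By the induction hypothesis, every point outside $\{x_1,\dots,x_{t-1}\}$ is $t$-regular. In particular, $x_t$ is. Let $z\in F_i\cap F_t$. Then $\varphi_t(z)=\varphi_t(x_t)$ has a nonnegative second coordinate, so $z$ is $t$-regular too. By~\eqref{eq:name} applied to $z$, the common value is $(i,i^2)$. By~\eqref{eq:name} applied to $x_t$, we get $x_t\in F_i$. Now $z$ and $x_t$ both lie in $F_i$ and in $F_t$, so they agree under $\pi_i$ and under $\pi_t$. Hence, $z=x_t$.

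It follows from~\eqref{eq:meet} that $x_i\notin F_j$ for $j>i$. Thus, for $i\le t$,
\begin{equation}\label{eq:dec}
i=\max\{j\le t:x_i\in F_j\}.
\end{equation}

\emph{Continuity.} Let $\Omega_t$ be the set of pairs $(L,x)$ in which $L$ is a training set of size $t$ and $x\notin\{x_1,\dots,x_{t-1}\}$. We prove by induction that $r_t$ is continuous in $L$ and that $g_t(x)$ is continuous on $\Omega_t$. The functions $g_j(x)$ with $j<t$ are continuous on $\Omega_t$ by hypothesis, and $G_t(x)>0$ there by~\eqref{eq:meet}. Hence, $h_t(x)$ is continuous on $\Omega_t$. Since $(L,x_t)\in\Omega_t$, the vector $r_t$ is continuous, and therefore so is $g_t(x)$.

Lemma~\ref{lem:ext} now applies to the records $R_t=(r_1,\dots,r_t)$ on $\delta$-separated sets. It gives a sequential method with $n(k+2)$ weights.

\emph{The mapping.} For $y\in O$, let $K_y$ be the set of all pairs $(w_t,x_i)$ with $i\le t\le n$ and $y_i=y$ that arise from $\delta$-separated sets. Each $K_y$ is compact. The pair $(w_t,x_i)$ determines $i$ by~\eqref{eq:dec}, and then $y_i$ through the tag. So the sets $K_y$ are pairwise disjoint. Let $M_w(x)=y$ if $(w,x)$ is strictly closer to $K_y$ than to the other sets, and let $M_w(x)={?}$ if there is no such $y$. This mapping is stable, and $M_{w_t}(x_i)=y_i$ for all $i\le t$.
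\end{proof}

Note that this method retains every label although it discards almost half of the coordinates of every input. We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Theorem~\ref{thm:disj} with $n'=n$ and Proposition~\ref{prop:store}(a). For part 2, regard a sequential method as a two-task method for sizes $n-1$ and $1$. The lower bounds are then Theorems~\ref{thm:disj} and~\ref{thm:lin}, and the upper bound is Proposition~\ref{prop:store}(b). Part 3 follows from Theorem~\ref{thm:sep}(b), Proposition~\ref{prop:store}(c) and Theorem~\ref{thm:half}. Part 4 follows from Theorem~\ref{thm:sep}(a) and Proposition~\ref{prop:store}(c).
\end{proof}

\section{Discussion}\label{sec:disc}
This section considers three matters: the cause of forgetting, the gap between representing data and learning it, and the limits of the results.

The first is that the proofs never use a loss function. What forces forgetting is continuous training combined with too few weights. Thus, abandoning optimisation, as~\cite{ibias25} recommends, helps in the worst case only if the alternative keeps more numbers or is discontinuous. Neither condition can be dropped from the theorems. With enough weights Section~\ref{sec:alt} applies, and without continuity a single real number can encode a whole training set.

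Secondly, separated data can be represented by networks with $\widetilde O(d+\sqrt n)$ weights~\cite{vys22}. Theorem~\ref{thm:sep} shows that, for large $n$ and $d$, no continuous procedure can always find those weights. On some separated set, any such procedure leaves the network at about chance level, although the network is able to fit that set perfectly.

Finally, the bounds are for the worst case and for exact arithmetic. For a randomised method they hold for every seed, but the hard data may depend on the seed. Hence, they do not replace the bit bounds of~\cite{cpp22}, which allow randomised and discontinuous learners, and they do not describe typical benchmarks. The method of Theorem~\ref{thm:half} proves that the threshold is sharp. It is not a gradient method, and we do not bound the precision it needs.

\section{Conclusions}\label{sec:conc}
This paper has replaced the claim that weighted methods always forget with sharp conditions under which they do. For disjoint tasks, a continuous method pays exactly $d$ weights for each old example it is sure to keep. For separated tasks, the price is $d/2$ weights per example up to an additive constant, with or without replay. Far below that budget, worst-case performance on past data falls to chance.

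Two questions remain for future work. The bounds on $p^*$ in Theorem~\ref{thm:main} differ by at most $(5n+d)/2$, and its exact value is open. It would also be valuable to know how many weights gradient descent on a standard architecture needs in order to avoid forgetting on all separated tasks.

\begin{thebibliography}{99}
\bibitem{ac84} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}. Springer, 1984.
\bibitem{brs60} V. G. Boltyanskii, S. S. Ryshkov, and Yu. A. Shashkin, ``On $k$-regular embeddings and their application to the theory of approximation of functions,'' \emph{Uspekhi Mat. Nauk}, vol. 15, no. 6, 1960.
\bibitem{bs21} S. Bubeck and M. Sellke, ``A universal law of robustness via isoperimetry,'' in \emph{NeurIPS}, 2021.
\bibitem{cpp22} X. Chen, C. Papadimitriou, and B. Peng, ``Memory bounds for continual learning,'' in \emph{FOCS}, 2022. arXiv:2204.10830.
\bibitem{dhm89} R. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, 1989.
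\bibitem{evron22} I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, ``How catastrophic can catastrophic forgetting be in linear regression?'' in \emph{COLT}, 2022.
\bibitem{hy26} J. He and D. Yu, ``Append-observational geometry and nonlinear widths of softmax attention states,'' arXiv:2611.38381, 2026.
\bibitem{ibias25} A. Ibias, ``Optimisation is not what you need,'' arXiv preprint, July 2025.
\bibitem{kd26} J. Knoblauch and T. Diethe, ``Optimal continual learning, revisited,'' arXiv:2612.28835, 2026.
\bibitem{khd20} J. Knoblauch, H. Husain, and T. Diethe, ``Optimal continual learning has perfect memory and is NP-hard,'' in \emph{ICML}, 2020.
\bibitem{mat03} J. Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{mc89} M. McCloskey and N. J. Cohen, ``Catastrophic interference in connectionist networks: The sequential learning problem,'' \emph{Psychology of Learning and Motivation}, vol. 24, 1989.
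\bibitem{shep68} D. Shepard, ``A two-dimensional interpolation function for irregularly-spaced data,'' in \emph{Proc. 23rd ACM National Conference}, 1968.
\bibitem{sontag97} E. D. Sontag, ``Shattering all sets of $k$ points in general position requires $(k-1)/2$ parameters,'' \emph{Neural Computation}, vol. 9, 1997.
\bibitem{vys22} G. Vardi, G. Yehudai, and O. Shamir, ``On the optimal memorization power of ReLU neural networks,'' in \emph{ICLR}, 2022. arXiv:2110.03187.
\bibitem{yar24} D. Yarotsky, ``Learnability of high-dimensional targets by two-parameter models and gradient flow,'' arXiv:2402.17089, 2024.
\end{thebibliography}

\end{document}
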